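# The Shannon capacity can be almost the square of Delsarte's bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Schrijver extended Delsarte's linear programming bound to a function $\theta'$ on all graphs. He also proved that Lovász's function satisfies $\theta(G)\theta(\overline G)=N$ for graphs in a symmetric association scheme on $N$ points. We construct such graphs for which $\theta'(G)$ and $\theta'(\overline G)$ are both at most $N^{1/4+o(1)}$. We deduce that the Shannon capacity can be as large as $\theta'^{\,2-o(1)}$. This happens for the graphs of binary codes and of balanced constant weight codes with relative distance $\frac12+\varepsilon$, as $\varepsilon\to0$, provided the length is at least $60\varepsilon^{-2}\ln(1/\varepsilon)$ (twice this for constant weight codes). For generalized Kneser graphs, in contrast, we show that the independence number, the Shannon capacity, $\theta'$ and $\theta$ always agree up to an absolute constant factor.

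KEY WORDS & PHRASES: *linear programming bound, Shannon capacity, association scheme, Plotkin bound, intersecting families.*

## 1. INTRODUCTION

This note examines how far the Shannon capacity of a graph can exceed Delsarte's bound. We begin by recalling the two bounds compared by Schrijver [10], and what is known about the distance between them.

*The bounds of Delsarte and Lovász.* For a graph $G$ let

$$\theta(G)=\max\Big\{\sum_{x,y}b_{xy}\ \Big|\ B=(b_{xy})\text{ is positive semi-definite},\ \mathrm{Tr}B=1,\ b_{xy}=0\text{ on edges}\Big\},\tag{1}$$

and let $\theta'(G)$ be the same maximum over nonnegative matrices. Write $\alpha(G)$ for the independence number, $G^k$ for the $k$-th normal (strong) power, and $\Theta(G)=\sup_k\alpha(G^k)^{1/k}$ for the Shannon capacity. Both $\Theta$ and $\theta'$ lie between $\alpha$ and $\theta$ (Lovász [5], Schrijver [10]).

Call $G$ a *scheme graph* if its edge set is a union of classes of a symmetric association scheme on a set $X$. Theorems 3, 4 and 5 of [10] concern these graphs. They say that $\theta'(G)$ is the linear programming bound of Delsarte [2], that the maximum (1) is attained by a linear combination of the adjacency matrices of the scheme, and that

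$$\theta(G)\,\theta(\overline G)=|X|.\tag{2}$$

The last statement strengthens Delsarte's inequality

$$\theta'(G)\,\theta'(\overline G)\le|X|.\tag{3}$$

We consider the following scheme graphs.

- Cayley graphs on $\mathbb F_2^s$. The classes are the sets $\{(x,y)\mid x+y=z\}$.
- The graph $H(n,d)$ on the binary words of length $n$. Distinct words are adjacent if their Hamming distance is less than $d$.
- The graph $J(v,n,d)$ on the $n$-subsets of a $v$-set, where $n\le v/2$. Distinct sets $A,B$ are adjacent if their Johnson distance $|A\setminus B|$ is less than $d$.
- The *generalized Kneser graph* $K(v,n,t)$, the complement of $J(v,n,n-t+1)$. Its independent sets are the $t$-intersecting families.

*Earlier work.* An example of Best, given in [10], is that $H(6,4)$ has $\theta'=4$ and $\theta=16/3$. Samorodnitsky observed that $\theta(H(n,n/2))$ is roughly $2^{0.19n}$, although $\theta'\le2n$ (see [6]). By (2), the left side of (3) can therefore be smaller than $|X|^{0.82}$.

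Such gaps between $\theta'$ and $\theta$ do not locate $\Theta$. Sason [9] showed that $\Theta>\theta'$ is possible, using a graph on 32 vertices with $\theta'=4$ and $\Theta\ge\sqrt{20}$. Its lexicographic powers have $\Theta\ge\theta'^{\,1.08}$. In the other direction, Narang and Tang [6] proved that $\theta'(G^2)$, and hence $\alpha(G^2)$, is at most $\exp(O(\log^2\theta'(G)))$ when $\theta'(G)\ge2$.

For Kneser graphs, it is noted in [10] that Delsarte's bound gives the Erdős–Ko–Rado theorem. Wilson's proof [12] gives $\theta=\alpha$ for $K(v,n,t)$ whenever $v\ge(t+1)(n-t+1)$. Outside this range Ahlswede and Khachatrian [1] determined $\alpha$ by combinatorial methods, and neither $\theta$ nor $\theta'$ need be exact.

*Results.* In section 2 we show that both factors in (3) can be at most $|X|^{1/4+o(1)}$. This yields graphs with $\Theta\ge\theta'^{\,2-o(1)}$, and the gap already appears in $G^2$. Such graphs occur in Best's own family. For $d=(\frac12+\varepsilon)n$, Delsarte's bound for $H(n,d)$ is at most $1+1/(2\varepsilon)$, whereas for large $n$ its Shannon capacity is at least $\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$. The same holds for $J(2n,n,d)$.

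In section 3 we show that the complements of the graphs $J(v,n,d)$ behave quite differently: $\theta\le C\alpha$ for every generalized Kneser graph, with $C$ an absolute constant.

## 2. GRAPHS WHOSE SHANNON CAPACITY FAR EXCEEDS DELSARTE'S BOUND

A *$k$-certificate* for $G$ is a positive semi-definite matrix $K$ with all diagonal entries equal to $k-1$, and with $K_{xy}\le-1$ for distinct non-adjacent $x,y$. (This is a vector colouring of $\overline G$ in the sense of [4].) Adding a multiple of the identity increases $k$. If $B$ is nonnegative and satisfies the conditions in (1), then $0\le\mathrm{Tr}(KB)\le k-\sum b_{xy}$. So a $k$-certificate shows that $\theta'(G)\le k$.

Suppose each vertex $x$ of $G$ is replaced by a graph $H_x$, with $H_x$ completely joined to $H_y$ when $x$ and $y$ are adjacent. Then:

(4) *If $G$ has a $k$-certificate $K$ and each $H_x$ has an $l$-certificate $L_x$, the resulting graph has a $kl$-certificate.*

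To see this, give every pair in $H_x\times H_y$ the entry $K_{xy}$, and add $kL_x$ to the diagonal block of each $x$. The diagonal entries become $kl-1$. Distinct non-adjacent vertices within a block get an entry at most $(k-1)-k=-1$.

If all $H_x$ equal $H$, the resulting graph is the lexicographic product $G[H]$. Its complement is $\overline G[\overline H]$.

The next proof uses a function orthogonal to all polynomials of low degree to produce a matrix of small norm. This idea is familiar from Sherstov's pattern matrix method [11].

THEOREM 1. *Let $\eta>0$. For every sufficiently large power $N$ of 4 there is a Cayley graph $F$ on the binary vector space with $N$ elements such that $F$ and $\overline F$ both have $N^{1/4+\eta}$-certificates. In particular, both linear programming bounds in (3) are at most $N^{1/4+\eta}$.*

PROOF. Write $N=m^2$ with $m=2^s$. Fix an integer $p>2/\eta$, and put

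$$j=p^2,\qquad r=4\lceil m^{1/p}\rceil,\qquad D=r^2.$$

Implied constants in this proof depend only on $p$.

Let $Z$ be the space of even weight vectors in $\mathbb F_2^D$, with the uniform distribution, and let $T(z)=\sum_i(-1)^{z_i}$. Put $t_i=-ir$ for $i=1,\dots,j+1$. Since $4$ divides $r$, these values of $T$ correspond to even weights. By Stirling's formula, $\pi_i=\Pr(T=t_i)$ is of order $1/r$.

Let $\ell_1,\dots,\ell_{j+1}$ be the Lagrange interpolation polynomials for the nodes $t_i$. Each $\ell_i(T)$ is a fixed polynomial in $T/r$, and each moment of $T/r$ is bounded independently of $r$. So $c_i=\mathbb E\,\ell_i(T)=O(1)$. Define $w:Z\to\mathbb R$ by

$$w(z)=\begin{cases}1-c_i/\pi_i&\text{if }T(z)=t_i,\\ 1&\text{if }T(z)\text{ is not a node.}\end{cases}\tag{5}$$

Then $W=\max|w|=O(r)$, and $w(z)=1$ whenever $T(z)>-r$. For every polynomial $f$ of degree at most $j$,

$$\mathbb E\,[w\,f(T)]=\mathbb Ef(T)-\sum_ic_if(t_i)=0.\tag{6}$$

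The characters of $Z$ are indexed by the subsets $S$ of $\{1,\dots,D\}$, taken up to complementation. The Fourier coefficient $\hat w(S)=\mathbb E\,w\chi_S$ depends only on $l=|S|$. The sum of the $\chi_S$ with $|S|=l$ is a Krawtchouk polynomial of degree $l$ in $T$, so (6) gives $\hat w(S)=0$ for $l\le j$. For $j<l\le D/2$, Parseval's identity gives $\frac12\binom Dl\hat w(S)^2\le W^2$. Hence

$$\max_S|\hat w(S)|=O(Wr^{-j})=O(Wm^{-p}).\tag{7}$$

Choose a uniformly random linear map $\phi:\mathbb F_2^s\to Z$. Let $M$ be the symmetric $m\times m$ matrix with zero diagonal and with $M_{xy}=w(\phi(x+y))$ for $x\ne y$. Then

$$\mathrm{Tr}\,M^{2p}=m\sum\ \prod_{l=1}^{2p}w(\phi(x_l)),\tag{8}$$

where the sum runs over the sequences of nonzero vectors $x_1,\dots,x_{2p}$ with sum zero. At most $2^{2p^2}m^p$ of these sequences have rank at most $p$, and each of their products is at most $W^{2p}$.

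Now take a sequence of rank greater than $p$, and let $(x_l)_{l\in I}$ be a basis of its span. Fewer than $|I|$ vectors remain. So there is a linear functional $a$ that vanishes on all $x_l$ with $l\notin I$, and has $a(x_i)=1$ for some $i\in I$. Let $b$ be a linear functional with $b(x_i)=1$ and $b(x_l)=0$ for $l\in I\setminus\{i\}$.

Let $z',z''$ be uniform in $Z$, independent of each other and of $\phi$. The map $x\mapsto\phi(x)+a(x)z'+b(x)z''$ has the same distribution as $\phi$. For this map, with $\phi$ held fixed, the product in (8) has the form

$$f(z')\,g(z'')\,w(\phi(x_i)+z'+z''),\qquad \max|f|\cdot\max|g|\le W^{2p-1}.$$

Expand $w$ in characters and apply the Cauchy–Schwarz inequality and Parseval's identity. This bounds the absolute value of the expectation by $W^{2p-1}\max|\hat w|$, which is $O(W^{2p}m^{-p})$ by (7).

There are at most $m^{2p}$ sequences, so $\mathbb E\,\mathrm{Tr}M^{2p}=O(m^{p+1}W^{2p})$. We may therefore fix $\phi$ so that the spectral norm $\lambda$ of $M$ is $O(r\,m^{1/2+1/(2p)})$.

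Let $G$ be the Cayley graph on $\mathbb F_2^s$ in which distinct $x,y$ are adjacent if and only if $T(\phi(x+y))>-r$. The matrix with entries $T(\phi(x+y))/r$ is a Gram matrix, and is an $(r+1)$-certificate for $G$. Since $M_{xy}=1$ on the edges of $G$, the matrix $\lambda I-M$ is a $(\lambda+1)$-certificate for $\overline G$.

Finally let $F=G[\overline G]$, a Cayley graph on $\mathbb F_2^{2s}$. By (4), both $F$ and $\overline F=\overline G[G]$ have $k$-certificates with

$$k=(r+1)(\lambda+1)=O(m^{1/2+5/(2p)})=O(N^{1/4+5/(4p)}).$$

This is less than $N^{1/4+\eta}$ for large $N$. □

THEOREM 2. *For every $\eta>0$ there are self-complementary graphs $G$, with an arbitrarily large number $N$ of vertices, such that $\theta'(G)\le N^{1/4+\eta}$ and $\Theta(G)\ge\alpha(G^2)^{1/2}\ge N^{1/2}$.*

PROOF. Take $F$ from theorem 1, applied with $\eta/2$. In a path on four vertices, replace the two ends by $F$ and the two middle vertices by $\overline F$. The resulting graph $G$ is self-complementary. The Gram matrix of the numbers $1,1,-1,-1$ is a 2-certificate for the path, so (4) gives the bound on $\theta'(G)$ when $F$ is large.

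If $\sigma$ is an isomorphism from $G$ to $\overline G$, the $N$ pairs $(x,\sigma x)$ are independent in $G^2$ (cf. [5]). □

We transfer this gap to the graphs of coding theory by the random hyperplane method of Goemans and Williamson [3].

THEOREM 3. *For every $\eta>0$ there is an $\varepsilon_0>0$ with the following property. Let $n$ and $d=(\frac12+\varepsilon)n$ be integers, where $0<\varepsilon<\varepsilon_0$ and $n\ge60\varepsilon^{-2}\ln(1/\varepsilon)$. If $G$ is $H(n,d)$ or $J(2n,n,d)$, then*

$$\theta'(G)\le1+\frac1{2\varepsilon}\qquad\text{and}\qquad\Theta(G)\ge\alpha(G^2)^{1/2}\ge\varepsilon^{-2+\eta}.$$

PROOF. In both schemes, the matrix with entries $(n-2\,\mathrm{dist}(x,y))/(2\varepsilon n)$ is a positive multiple of a Gram matrix of $\pm1$-vectors. It is a $(1+1/(2\varepsilon))$-certificate. This is Plotkin's bound.

The map $x\mapsto(x,\mathbf 1-x)$ embeds $H(n,d)$ as an induced subgraph of $J(2n,n,d)$. So it suffices to prove the second inequality for $H(n,d)$.

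Assume $\eta<1$, and choose a power $N$ of 4 with $\varepsilon^{-4+2\eta}\le N<4\varepsilon^{-4+2\eta}$. For small $\varepsilon$ we have $N\le\varepsilon^{-4}$ and

$$N^{1/4+\eta/10}\le4\varepsilon^{-1+\eta/10}\le1/(4\varepsilon).$$

By theorem 1 there is a graph $F$ on $N$ vertices such that $F$ and $\overline F$ have $1/(4\varepsilon)$-certificates. Normalizing these gives two unit vectors $u_x,u'_x$ for each vertex $x$. For $x\ne y$, at least one of $\langle u_x,u_y\rangle$ and $\langle u'_x,u'_y\rangle$ is at most $-4\varepsilon$.

A random hyperplane through the origin separates two such vectors with probability at least $\arccos(-4\varepsilon)/\pi\ge\frac12+4\varepsilon/\pi$. Take $n$ independent random hyperplanes, and let the words $c(x),c'(x)\in\{0,1\}^n$ record on which sides $u_x$ and $u'_x$ lie. For given $x\ne y$, Hoeffding's inequality bounds the probability that both $\mathrm{dist}(c(x),c(y))$ and $\mathrm{dist}(c'(x),c'(y))$ are less than $d$ by

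$$\exp\big(-2(4/\pi-1)^2\varepsilon^2n\big)\le\varepsilon^8.$$

There are fewer than $\varepsilon^{-8}$ pairs $x,y$. So for some choice of hyperplanes, the $N$ pairs $(c(x),c'(x))$ are distinct and independent in $H(n,d)^2$. □

Thus, if a codeword consists of two long blocks and only one of them is required to have relative distance at least $\frac12+\varepsilon$, there are codes of size $\varepsilon^{-4+o(1)}$. A product of two ordinary codes has size $O(\varepsilon^{-2})$.

## 3. GENERALIZED KNESER GRAPHS

Let $1\le t\le n\le v/2$. Let $\mathcal F_e$ be the family of $n$-sets having at least $t+e$ points in a fixed $(t+2e)$-set. This family is independent in $K(v,n,t)$.

In the proof below, an optimal polynomial has its zeros in consecutive pairs, apart from a final block (cf. Prékopa [8]), and we replace the paired part by a square. Peled, Yadin and Yehudayoff [7] used such a replacement for binomial weights, with a loss that grows with the degree. We treat each maximal block of zeros as a whole.

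THEOREM 4. *There is an absolute constant $C$ such that, for all $1\le t\le n\le v/2$,*

$$\theta(K(v,n,t))\le C\max_{0\le e\le(n-t)/2}|\mathcal F_e|\le C\,\alpha(K(v,n,t)).$$

PROOF. Put $m=\binom vn$ and $L=v+1$. We use the following standard facts on the Johnson scheme [2].

- The Laplacian $\Lambda$ of the distance-one graph has eigenvalues $x_u=u(L-u)$ with multiplicities $\mu_u=\frac{L-2u}{L-u}\binom vu$, for $u=0,\dots,n$.
- The adjacency matrices of the distances $0,\dots,k$ span the polynomials in $\Lambda$ of degree at most $k$.
- The indicator vector $\sigma_T$ of the $n$-sets containing a given $h$-set $T$ lies in the sum of the eigenspaces $0,\dots,h$.

By theorem 4 of [10], we have $\theta(K(v,n,t))=m/\tau$, where

$$\tau=\min\Big\{\sum_u\mu_uf(x_u)\ \Big|\ \deg f\le n-t,\ f(0)=1,\ f(x_u)\ge0\text{ for all }u\Big\}.\tag{9}$$

The feasible polyhedron contains no line, so the minimum is attained at a vertex $f$. This polynomial has $n-t$ simple zeros among the $x_u$. Let $0=h_0<h_1<\dots<h_t$ be the remaining indices. Since $f(x_{h_i})>0$, each difference $h_i-h_{i-1}$ is odd, and so $h_t=t+2e$ for some $e$. Write $\nu_u=\mu_uf(x_u)$ and

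$$f=f_*f_1\cdots f_t,\qquad f_*=\prod_{l>h_t}\Big(1-\frac x{x_l}\Big),\qquad f_i=\prod_{h_{i-1}<l<h_i}\Big(1-\frac x{x_l}\Big).$$

*Reduction to squares.* Every polynomial $g$ of degree at most $e$ with $g(0)=1$ satisfies

$$m/|\mathcal F_e|\le\sum_u\mu_uf_*(x_u)g(x_u)^2.\tag{10}$$

Indeed, consider the sum of the matrices $\sigma_T\sigma_T^{\mathsf T}$ over all $h_t$-sets $T$. It is a polynomial in $\Lambda$ of degree at most $n-h_t$ that vanishes on the eigenspaces $u>h_t$. So it is a positive multiple of $f_*(\Lambda)$. The vector $g(\Lambda)\sigma_T$ is supported on a copy of $\mathcal F_e$ and has the same sum as $\sigma_T$. Hence $(\mathbf 1^{\mathsf T}\sigma_T)^2\le|\mathcal F_e|\,\|g(\Lambda)\sigma_T\|^2$, and summing over $T$ gives (10).

We shall find polynomials $g_i$ of degree at most $\frac12\deg f_i$, with $g_i(0)=1$, such that for $[a,b]=[h_{i-1},h_i]$,

$$\sum_{u=a}^b\mu_u\,(f/f_i)(x_u)\,g_i(x_u)^2\le4(\nu_a+\nu_b),\tag{11}$$

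$$\prod_{k\ne i}\frac{g_k(x_u)^2}{f_k(x_u)}\le C_0\qquad(a\le u\le b),\tag{12}$$

with $C_0$ absolute. In (12) each $f_k(x_u)$ is positive, because $f_k$ has an even number of zeros, all on one side of $x_u$. For $g=g_1\cdots g_t$, the right side of (10) is then at most $8C_0\tau$, which proves the theorem.

*The weights.* From $x_l-x_u=(l-u)(L-l-u)$ one obtains, for $u\ge1$,

$$\mu_u\prod_{1\le l\le n,\ l\ne u}\Big|1-\frac{x_u}{x_l}\Big|=\omega_u,\qquad\text{where }\omega_u=\binom{v-n}u\Big/\binom nu.$$

The increments $\log(\omega_{u+1}/\omega_u)=\log\frac{v-n-u}{n-u}$ are nonnegative and nondecreasing. The gaps $x_{u+1}-x_u=v-2u$ decrease. So $\omega_u=\omega(x_u)$ for a log-convex function $\omega$ with $\omega(0)=1$.

Fix $[a,b]=[h_{i-1},h_i]$. Let $\kappa(x)$ be $\omega(x)$ divided by the product of the factors $|1-x/x_{h_k}|$ with $h_k\notin\{0,a,b\}$. Then $\kappa$ is log-convex, and hence convex, on $[x_a,x_b]$. For $a\le u\le b$ and $u\ne0$,

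$$\mu_u\,(f/f_i)(x_u)=\kappa(x_u)\Big/\prod_{a\le l\le b,\ l\ne0,u}\Big|1-\frac{x_u}{x_l}\Big|.\tag{13}$$

*The first interval.* For $a=0$, let $g_1$ be the product of the factors $1-x/x_l$ over the even $l$ with $0<l<b$. Lagrange interpolation at $x_1,x_3,\dots,x_b$ gives

$$1=g_1(0)=\sum_{u\text{ odd}}g_1(x_u)\Big/\prod_{l\text{ odd},\ l\ne u}\Big(1-\frac{x_u}{x_l}\Big),$$

with $u,l\le b$. All terms are positive, by interlacing. By (13), the left side of (11) is therefore at most $1+\max(\kappa(0),\kappa(x_b))$. As $\kappa(0)=\nu_0=1$ and $\kappa(x_b)=\nu_b$, this proves (11). Comparing consecutive factors also shows that $g_1^2/f_1\le1$ for $x\ge x_b$.

*The other intervals.* Let $a\ge1$ and $b-a=2q+1$. Put $y_l=1/x_l$ and $A=\{a,a+2,\dots,b-1\}$, and define

$$P(y)=\prod_{l\in A}(y-y_l),\qquad Q(y)=\prod_{l\in A}(y-y_{l+1}),\qquad\beta=\sum_{l\in A}(y_l-y_{l+1}),\qquad\rho=\frac\beta{y_a-y_b}.$$

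The polynomial $\gamma=(Q-P)/\beta$ is monic of degree $q$. We take $g_i(x)=x^q\gamma(1/x)$.

The numbers $\delta_l=y_l-y_{l+1}=L^{-1}\int_l^{l+1}(z^{-2}-(L-z)^{-2})\,dz$ form a convex sequence, since the integrand is convex for $0<z\le L/2$. Convexity gives both

$$\sum_{a<l<b,\ l\notin A}\delta_l\le\beta-\tfrac12(\delta_a+\delta_{b-1})\qquad\text{and}\qquad\frac\beta{q+1}\le\tfrac12(\delta_a+\delta_{b-1}).$$

Hence

$$\rho\ge\frac{q+1}{2q+1}>\frac12.\tag{14}$$

The function $\psi(y)=y\,\kappa(1/y)$ is convex, because $\kappa$ is. By (13), we have $\psi(y_a)=(y_a-y_b)\nu_a$ and $\psi(y_b)=(y_a-y_b)\nu_b$, and the left side of (11) equals

$$\sum_{u=a}^b\psi(y_u)\frac{\gamma(y_u)^2}{|(PQ)'(y_u)|}.$$

The zeros of $P$ and $Q$ interlace. So the residues of $Q/P$ are positive with sum $\beta$, and those of $P/Q$ are negative with sum $-\beta$. It follows that $\sum_u\gamma(y_u)^2/|(PQ)'(y_u)|=2/\beta$. The left side of (11) is thus at most $(2/\rho)\max(\nu_a,\nu_b)$, and (11) follows from (14).

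*Proof of (12).* For $u=0$ all factors equal 1, so let $u\ge1$. The first interval contributes a factor at most 1. Consider another interval $[a,b]$ occurring in (12), with the notation just introduced. For $y=1/x$ outside $[y_b,y_a]$, put

$$S=\Big|\log\frac{y-y_b}{y-y_a}\Big|,\qquad S'=\Big|\log\frac{Q(y)}{P(y)}\Big|\le S.$$

The factor belonging to this interval is

$$R=\frac{\gamma(y)^2(y-y_a)(y-y_b)}{P(y)Q(y)}=\Big(\frac{\sinh(S'/2)}{\rho\,\sinh(S/2)}\Big)^2\le\Big(\frac{S'}{\rho S}\Big)^2\le4.\tag{15}$$

By continuity, $R\le4$ also holds when $u$ is an endpoint of $[a,b]$. This happens for at most one factor in (12).

In the remaining case $u\notin[a,b]$. Put $y=y_u$ and $\Delta(z)=\min(z,|z-u|)$, and let

$$\varphi(z)=\Big|\frac{d}{dz}\log\Big|y_u-\frac1{z(L-z)}\Big|\,\Big|.$$

Then $S=\int_a^b\varphi$ and $S'=\int_U\varphi$, where $U=\bigcup_{l\in A}[l,l+1]$. Explicitly,

$$\varphi(z)=\frac1z+\frac1{u-z}+\int_{L-u}^L\frac{dc}{(c-z)^2}\qquad(0<z<u),$$

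$$\varphi(z)=\int_0^u\Big(\frac1{(z-c)^2}-\frac1{(L-z-c)^2}\Big)dc\qquad(u<z\le n).$$

Differentiate twice, and in the second case factor the difference of fourth powers. This gives $0\le\varphi''\le12\varphi/\Delta^2$.

Define $V$ on $[a,b]$ by $V(a)=V'(a)=0$ and $V''=\mathbf 1_U/(q+1)-1/(2q+1)$. Since $V''$ has integral zero and is symmetric about the midpoint, also $V(b)=V'(b)=0$. The function $(q+1)(2q+1)V'$ is piecewise linear, with values $-l$ at $a+2l$ and $q-l$ at $a+2l+1$, for $0\le l\le q$. So $|V(z)|\le\min(z-a,b-z)/(2q+1)$. By (14) and two integrations by parts,

$$\frac{S'}{\rho S}-1\le\frac{2q+1}S\int_a^bV\varphi''\le12\max_{a\le z\le b}\frac{\min(z-a,b-z)}{\Delta(z)^2}\le12\int_a^b\frac{dz}{\Delta(z)^2}.$$

For the last step, move from $z$ a distance $\min(z-a,b-z)$ towards the nearer of $0$ and $u$. One stays in $[a,b]$, and $\Delta$ decreases along the way.

The intervals in question have disjoint interiors and lie in the set where $\Delta\ge1$. The integral of $\Delta^{-2}$ over this set is at most 3. So (15) gives (12) with $C_0=4\exp(72)$. □

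Thus, up to a constant factor, Delsarte's bound gives the theorem of Ahlswede and Khachatrian for all parameters, and their value is also the Shannon capacity of $K(v,n,t)$.

By (2), theorem 4 is equivalent to a lower bound for the graphs of constant weight codes:

$$\theta(J(v,n,n-t+1))\ge\frac1C\cdot\binom vn\Big/\max_e|\mathcal F_e|.$$

So Lovász's bound never improves on Delsarte's code–anticode bound in a Johnson scheme by more than the factor $C$.

We have not tried to make $C$ small, but it cannot be 1. For $K(8,4,2)$ the polynomial with zeros $x_2,x_3$ shows that $\tau\le10/3$ in (9). Hence $\theta\ge21$, whereas $\alpha=17$ by [1].

We do not know whether the exponents in theorems 1, 2 and 3 are best possible. The bound of Narang and Tang leaves room for a quasi-polynomial gap between $\alpha(G^2)$ and $\theta'(G)$. Nor do we know whether $\Theta(G)$ is bounded by any function of $\theta'(G)$.
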